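\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{The probability that concentration steps find\\ the minimum covariance determinant estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic expansion of Cator and Lopuha\"a describes the exact minimum covariance determinant (MCD) estimator. In practice this estimator is sought by concentration steps from random starts, as in FAST-MCD. We determine whether these steps find it in large samples without outliers. For $k$-variate normal samples of size $n\to\infty$, a run ends at the MCD with probability at most $\exp(-ck^{3/2})$, and the exponent $3/2$ is sharp. For smooth unimodal elliptically contoured densities with finite variance and every $k\ge2$, with probability bounded away from zero not one of the $\binom n{k+1}$ elemental starts leads to the MCD. Independent random starts find it with probability tending to one if and only if their number is of larger order than $n^{k(k+3)/2-1}$. The proofs rest on a limit theorem for the observations near the boundary of the MCD ellipsoid.
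\end{abstract}

\section{Introduction}
The MCD estimator \cite{R85} consists of the mean and covariance matrix of the subsample, of prescribed size, that has the smallest covariance determinant. Butler, Davies and Jhun \cite{BDJ} proved asymptotic normality of the location part. Cator and Lopuha\"a \cite{CL12,CL10} obtained an expansion of the whole estimator. They computed the derivative $\Lambda'(\theta_0)$ that governs it, and showed that this derivative is non-singular at unimodal elliptically contoured densities.

These results concern the exact minimizer, which is seldom computed. The problem is NP-hard, and the exact algorithm of Bernholt and Fischer \cite{BF} enumerates on the order of $n^{k(k+3)/2}$ quadrics. One uses instead the FAST-MCD algorithm of Rousseeuw and Van Driessen \cite{RVD}, which iterates concentration steps from random starts and keeps the best result. Its authors report that it typically finds the exact MCD in small data sets. There is no guarantee \cite{HDR}, and Hawkins and Olive \cite{HO02} stressed that the theory of an exact estimator need not apply to what a resampling algorithm returns. This leaves a basic question: in a large sample from the model itself, does the algorithm find the estimator?

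The setting looks favorable, since at the population level the iteration converges to the MCD functional from every start. Nevertheless, we show that for normal samples a run succeeds with probability $\exp(-k^{3/2+o(1)})$, where first $n\to\infty$ and then $k\to\infty$. Thus the number of starts must grow faster than exponentially in the dimension. We also show that in every fixed dimension $k\geq2$, trying all elemental starts fails with probability bounded away from zero, and we find the exact order of the number of independent starts that removes this failure. On the other hand, a run misses the MCD by only $O_\PP(1)$ observations, so that a small final search repairs it. The results are asymptotic, and the constants that our proofs give are small.

Some ingredients have precedents. Hawkins and Olive \cite{HO99} pointed out that being fixed under concentration is weaker than being optimal under exchanges. Lederman et al.\ \cite{Led} showed that the pull of an observation on its own cluster mean can freeze Lloyd's $k$-means algorithm when the dimension is large compared to the sample size. A similar effect operates here for arbitrarily large samples, but only in a thin shell, which the run must be followed into. Our limit theorem starts from a Kac--Rice type formula, as used for minimum contrast estimators by Skovgaard \cite{Sk}. Fixed points of a related one-parameter iteration were counted by Rosinberg, Tarjus and P\'erez-Reche \cite{RTP}. Leaving out observations to gain independence is the idea of the cavity method \cite{MPV}.

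Section~\ref{sec:def} defines the algorithm and recalls what we need from \cite{CL12,CL10}. Section~\ref{sec:ell} contains the limit theorem and the results in fixed dimension. Section~\ref{sec:normal} treats the dependence on the dimension for normal samples. The proofs are collected in an appendix.

\section{Definition and preliminaries}\label{sec:def}
Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on $\R^k$, with $k\ge2$. Fix $0<\gamma<1$ and put $h=\lceil n\gamma\rceil$. A \emph{subsample} is a set $S$ of $h$ indices, with sample mean $m(S)$ and covariance matrix $C(S)$ (with divisor $h$). The MCD subsample $S_n$ minimizes $\det C(S)$.

A \emph{start} is a pair $(m,C)$ with $C$ positive definite. The \emph{concentration step} maps it to the subsample with the $h$ smallest values of $(X_i-m)'C^{-1}(X_i-m)$, ties being broken arbitrarily. The scale of $C$ is irrelevant, so the starts form a space of dimension
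\[
d=k(k+3)/2-1 .
\]
A \emph{run} repeats this step, each time from the mean and covariance matrix of the current subsample. By Theorem~1 in \cite{RVD}, a step from a subsample strictly decreases the determinant, unless it leaves the mean and covariance matrix unchanged. Hence every run ends in a \emph{stable} subsample, i.e., one that is mapped to itself, and $S_n$ is stable.

A start is \emph{elemental} if it consists of the mean and covariance matrix of $k+1$ observations. More generally, draw a fixed number of observations at random, and select at least $k+1$ of them by a fixed rule that uses only the observations drawn. We call their mean and covariance matrix an \emph{admissible} start. This covers random elemental starts, as well as the starts that FAST-MCD prepares on subsets of bounded size when $n$ is large. The law of an admissible start is absolutely continuous and does not depend on $n$.

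We make the following assumption throughout.
\begin{itemize}
\item[(E)] $P$ has finite second moments and density $f(x)=\det(\Sigma)^{-1/2}g((x-\mu)'\Sigma^{-1}(x-\mu))$, where $g$ is continuously differentiable and strictly decreasing on $[0,\infty)$.
\end{itemize}
By affine equivariance we may take $f(x)=g(|x|^2)$, scaled so that the MCD functional is $(0,I)$. Its ellipsoid is then the ball $B_0=B(0,\rho)$ of probability $\gamma$. The estimator $(m(S_n),C(S_n))$ converges to $(0,I)$ almost surely \cite[Theorem~4.2]{CL12}, with error $O_\PP(n^{-1/2})$ \cite[Corollary~4.1]{CL10}.

Give pairs of a vector and a symmetric matrix the norm $|(u,B)|^2=|u|^2+\Tr B^2$. Let $V$ be the $d$-dimensional subspace where $\Tr B=0$, and define
\[
a(z)=\Big(z,\ \tfrac1{\sqrt2}\big(zz'-\tfrac{|z|^2}kI\big)\Big)\in V,
\qquad
\lambda=\frac{g(\rho^2)\,\mathrm{area}(\partial B_0)}{\gamma\rho}.
\]
With $\omega$ uniform on $\partial B_0$ we have $\E a(\omega)=0$. The operator $Jx=\lambda\E[\ip x{a(\omega)}a(\omega)]$ on $V$ multiplies the vector part by $j_1$ and the matrix part by $j_2$, where
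\begin{equation}\label{eq:j}
j_1=\frac{\lambda\rho^2}k,\qquad j_2=\frac{\lambda\rho^4}{k(k+2)},\qquad 0<j_1<j_2<1 .
\end{equation}
Indeed, $\gamma(j_1-1)$ and $2\gamma(j_2-1)$ are the coefficients $\beta_1$ and $\beta_2$ of $\Lambda'(\theta_0)$, which are negative by \cite[Theorem~4.1]{CL10}. Furthermore $j_1<j_2$, because the monotonicity of $g$ gives $k=\E(|X|^2\mid X\in B_0)<k\rho^2/(k+2)$.

\section{Elliptically contoured densities}\label{sec:ell}
We describe the sample as seen from a stable subsample $S$. Put
\[
z_i=C(S)^{-1/2}(X_i-m(S)),\qquad
t_i=\frac h2\Big(|z_i|^2-\min_{j\notin S}|z_j|^2\Big),\qquad a_i=a(z_i).
\]
We call $t_i$ the \emph{level} of observation $i$, so that $S=\{i:t_i<0\}$. Write $\Pi_n(S)$ for the point process of the pairs $(z_i,t_i)$. An \emph{exchange} is a finite set $A$ of indices with as many negative as nonnegative levels. Every subsample has the form $S\triangle A$ for an exchange $A$. With $\epsilon_i=1$ if $t_i\ge0$ and $\epsilon_i=-1$ otherwise, define
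\[
y(A)=\sum_{i\in A}\epsilon_ia_i,\qquad \ell(A)=\sum_{i\in A}|t_i|,\qquad H(A)=\ell(A)-\tfrac12|y(A)|^2 .
\]
Express a start in the variable $z$ as $(m,C)$, and let $W$ be the multiple of $C^{-1}$ with trace $k$. The \emph{coordinate} of the start is
\[
x=h\big(Wm,(I-W)/\sqrt2\big)\in V.
\]
Up to a common constant, $\frac h2(z_i-m)'W(z_i-m)$ equals $t_i-\ip x{a_i}$. The concentration step therefore produces $S\triangle A(x)$, where
\begin{equation}\label{eq:max}
A(x)\ \text{maximizes}\ \ip x{y(A)}-\ell(A)\ \text{over all exchanges }A.
\end{equation}
Apart from ties, $A(x)$ is the support of
\begin{equation}\label{eq:sigma}
\sigma_i(x,s)=\one\{t_i<\ip x{a_i}+s\}-\one\{t_i<0\},
\end{equation}
where the \emph{threshold} $s$ is chosen such that $\sum_i\sigma_i(x,s)=0$.

The limit is described by a point process $\Pi=\{(\omega_i,t_i)\}$. Its levels form a Poisson process of rate $\lambda$ on $\R$, with one extra level at $0$. Its marks $\omega_i$ are independent and uniform on $\partial B_0$. The definitions above apply to $\Pi$ with $a_i=a(\omega_i)$. Let $\mathcal O$ be the event that $H(A)>0$ for every nonempty exchange.

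\begin{theorem}\label{th:limit}
Suppose that $P$ satisfies (E). Then $\PP(\mathcal O)=\det(I-J)$, and $\Pi_n(S_n)$ converges in distribution to $\Pi$ conditioned on $\mathcal O$.
\end{theorem}

It follows that a run comes very close to the MCD.

\begin{prop}\label{prop:close}
Suppose that $P$ satisfies (E), and let $\widetilde S_n$ be the end of a run from an admissible start. Then $|\widetilde S_n\setminus S_n|=O_\PP(1)$. If $L_n\to\infty$, then with probability tending to one, $S_n$ is found by searching the exchanges among the observations with ranks $h-L_n,\dots,h+L_n$ in the Mahalanobis distance of $\widetilde S_n$.
\end{prop}

Here $L_n$ may grow arbitrarily slowly. Restarting is far less effective than such a search.

\begin{theorem}\label{th:fixed}
Suppose that $P$ satisfies (E). There are $R<\infty$ and $\pi_k>0$, depending on $k$, $\gamma$ and $g$, such that the following holds.
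\begin{itemize}
\item[(i)] With probability at least $\pi_k-o(1)$, every start whose run ends in $S_n$ has a coordinate $|x|\le R$ as seen from $S_n$. Such a start already has the location and shape of the MCD up to $O(1/n)$.
\item[(ii)] With probability at least $\pi_k-o(1)$, no elemental start leads to $S_n$.
\item[(iii)] Draw $M_n$ starts, independently of each other and of the sample, from a density on the space of starts that is continuous and positive at the MCD functional. The probability that one of them leads to $S_n$ tends to one if and only if $M_n/n^d\to\infty$.
\end{itemize}
\end{theorem}

\section{Normal densities}\label{sec:normal}
Theorem~\ref{th:fixed} does not say that failure is likely. For normal samples in high dimension it is overwhelmingly so.

\begin{theorem}\label{th:main}
Let $P$ be a non-singular normal distribution on $\R^k$, and let $\widetilde S_n$ be the end of a run from an admissible start. There are positive constants $c$, $C$ and $k_0$, depending only on $\gamma$, such that
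\begin{itemize}
\item[(i)] for all $k\ge2$,
\[
\limsup_{n\to\infty}\PP\big(|\widetilde S_n\setminus S_n|<ck^{3/2}\big)\le\exp(-ck^{3/2});
\]
\item[(ii)] for all $k\ge k_0$,
\[
\begin{split}
\liminf_{n\to\infty}\PP(\widetilde S_n=S_n)&\ge\exp(-k^{3/2}\log^Ck),\\
\limsup_{n\to\infty}\PP\big(|\widetilde S_n\setminus S_n|>k^{3/2}\log^Ck\big)&\le\exp(-k^{3/2}).
\end{split}
\]
\end{itemize}
\end{theorem}

In particular, the best of $N$ runs from admissible starts is the MCD with limiting probability at most $N\exp(-ck^{3/2})$, however the starts depend on each other.

The exponent has a simple origin. For normal densities, $\lambda$ is of order $k^{-1/2}$ and $|a(\omega)|^2$ is of order $k^2$. Including an observation lowers its own level by $|a(\omega)|^2$. Hence about $k^{3/2}$ observations near the boundary tend to stay in if they are in, and to stay out if they are out. The run arrives from a definite direction and leaves a fixed fraction of them on the wrong side. The work lies in proving this although every step uses the same data, and in excluding a slow correction over many later steps.

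\section{Appendix}
\subsection{Proofs for Section~\ref{sec:ell}}
In this subsection constants may depend on $k$. We begin with some elementary facts. If $y(A)=(u,B)$, then in the variable $z$ the subsample $S\triangle A$ has
\begin{equation}\label{eq:moments}
\text{mean } \frac uh\quad\text{and covariance }(1+\kappa)I+\frac{\sqrt2B}h-\frac{uu'}{h^2},\qquad \kappa=\frac{2\ell(A)}{kh^2}.
\end{equation}
When $|y(A)|/n$ and $\kappa$ are small, its coordinate is therefore $y(A)+O(|y(A)|^2/n+\kappa|y(A)|)$. When $y(A)$ and $\ell(A)$ are bounded, its log determinant is $2H(A)/h^2+o(h^{-2})$. Next, if $i,j\in A(x)$ and $t_j<0\le t_i$, then
\begin{equation}\label{eq:window}
t_i-t_j\le\ip x{a_i-a_j}\le C|x|(1+t_i/n).
\end{equation}
So for bounded $x$ only bounded levels are involved.

For the process $\Pi$, put $U(y)=\sum_i(\epsilon_i\ip y{a_i}-|t_i|)_+$. The law of large numbers and convexity give $U(y)=\frac12\ip y{Jy}+o(|y|^2)$ almost surely, as $|y|\to\infty$. Since
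\begin{equation}\label{eq:coercive}
H(A)\ge\tfrac12|y(A)|^2-U(y(A))
\end{equation}
and $j_2<1$, only finitely many exchanges have $H$ below a given bound. An \emph{orbit} is a sequence of exchanges with $A_{l+1}=A(y(A_l))$. Almost surely no ties occur along any orbit, and $H(A)\neq0$ for $A\ne\emptyset$. From \eqref{eq:max},
\begin{equation}\label{eq:energy}
H(A_l)-H(A_{l+1})\ge\tfrac12|y(A_{l+1})-y(A_l)|^2,
\end{equation}
so every orbit is eventually constant.

Whenever $\Pi_n(S)$ converges in distribution, we use a coupling with almost sure convergence and label the points accordingly. By \eqref{eq:moments} and \eqref{eq:window}, for each $R$ and all large $n$, every run that has reached $|x|\le R$ then continues exactly as an orbit of the limit.

Let $T(z)=(z,(zz'-I)/\sqrt2)$. The average $\tau$ of $T$ over a set of points encodes their mean $m$ and covariance matrix $C$. Let $E(\tau,p)$ be the open ellipsoid with this center and shape that has probability $p$. The \emph{parameters} of a stable subsample are its average $\tau$ and the $p$ for which $\partial E(\tau,p)$ passes through the observation at level $0$. Let $U_n=\{\sqrt n|(\tau,p-\gamma)|\le M\}$.

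We use the classical decomposition behind the Wishart density. For $N\geq k+2$, Lebesgue measure on $(\R^k)^N$ equals $\mu_\tau(dx)\,d\tau$. Here $\mu_\tau$ is a constant times $\det(C)^{(N-k-2)/2}$ times the law of $(m+C^{1/2}u_i)_{i\le N}$, with $(u_i)$ uniform among the configurations with mean $0$ and covariance $I$. Each $u_i$ has a density, so $\int\prod_i\phi_i(x_i)\,d\mu_\tau$ is continuous in $\tau$ on $\{C>0\}$ for bounded measurable $\phi_i$. Thus $\mu_\tau$ yields the continuous versions of the densities below.

Write $E=E(\tau,p)$. Let $Q_n^{\tau,p}$ be the law of a sample that consists of three independent parts: $h$ points with law proportional to $\prod_i(f\one_E)(x_i)\,d\mu_\tau$; one point from $P$ conditioned on having the Mahalanobis distance of $\partial E$; and $n-h-1$ independent points from $P(\cdot\mid E^c)$. Let $\psi_{\tau,p}$ be the density of the average of $T$ over $h$ independent points from $P(\cdot\mid E)$, and let $b_n$ be the $\mathrm{Beta}(h+1,n-h)$ density.

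\begin{lemma}\label{lem:palm}
For every nonnegative function $\phi$ of a sample and a subsample that does not depend on the labelling,
\begin{equation}\label{eq:palm}
\E\sum_{S\ \mathrm{stable}}\phi(S)=\iint Q_n^{\tau,p}(\phi)\,b_n(p)\,\psi_{\tau,p}(\tau)\,d\tau\,dp .
\end{equation}
In the variables $\sqrt n(\tau,p-\gamma)$, the weight in this integral converges locally uniformly to a function with integral $1/\det(I-J)$. Moreover, under $Q_n^{\tau,p}$ and uniformly in $(\tau,p)\in U_n$,
\begin{itemize}
\item[(i)] $\Pi_n(S)$ converges in distribution to $\Pi$;
\item[(ii)] the joint density of any $\lceil h/2\rceil$ or fewer points of $S$ is at most a constant times that of independent points from $P(\cdot\mid E)$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
There are $n\binom{n-1}h$ choices for $S$ and the observation at level $0$. Given $\tau$, the value $p$ determined by that observation is uniform on $(0,1)$. The other $n-h-1$ points must lie outside $E$, which has probability $(1-p)^{n-h-1}$. The points of $S$ must lie in $E$, which contributes $\int\prod_i(f\one_E)(x_i)\,d\mu_\tau=p^h\psi_{\tau,p}(\tau)$. This proves \eqref{eq:palm}.

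We need a local limit theorem. Let $f_N$ be uniformly bounded densities on a fixed ball that converge in $L^1$ to $f\one_{B_0}/\gamma$. The decomposition of Lebesgue measure shows that under $f_N$ a sum of $k+2$ copies of $T$ has a uniformly bounded density. The characteristic functions of $T$ are therefore bounded in $L^{2k+4}$. They converge uniformly, to a limit whose modulus is bounded away from one outside each neighborhood of zero. Fourier inversion shows that the density of the centered sum of $N$ copies, divided by $\sqrt N$, converges uniformly to a non-singular normal density.

At $(\tau,p)=(0,\gamma)$, a small change in $\tau$ moves the boundary point $\omega$ outward by $\ip\tau{a(\omega)}/\rho$, to first order. Hence the derivative of $\E(T(X)\mid X\in E(\tau,p))$ with respect to $\tau$ is $J$, extended by zero in the direction $(0,I)$; compare \cite[Lemma~5.1]{CL10}. Let $e$ be its derivative with respect to $p$. In the variables $(u,w)=\sqrt n(\tau,p-\gamma)$, the weight then converges to $\varphi_1(w)\varphi_2((I-J)u-we)$, for two normal densities $\varphi_1$ and $\varphi_2$. The integral of this function is $1/\det(I-J)$.

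For (i), let $\chi\ge0$ be continuous with compact support in $(z,t)$, and let $f_E=f\one_E/p$. The points of $S$ contribute to the Laplace functional the factor $(\int e^{-\chi}f_E)^h$, times the ratio of two densities of the average at $\tau$. One belongs to the normalized version of $e^{-\chi}f_E$, the other to $f_E$. These two laws are $O(1/n)$ apart in total variation, so the ratio tends to one. What remains is the Laplace functional of independent points. Since $dt=h|z|\,d|z|$, their levels have limiting rate $\lambda$, and (i) follows.

For (ii), the likelihood ratio for $j$ points is a value of the density of a sum of $h-j$ terms, divided by the density of a sum of $h$ terms at $h\tau$. It is bounded by the local limit theorem.
\hfill$\blacksquare$

\bigskip

For $S_n$ we have $\tau=O_\PP(n^{-1/2})$. Also $p-\gamma=O_\PP(n^{-1/2})$, because the ellipsoids form a Donsker class. Hence \eqref{eq:palm} gives, for $0\le\phi_n\le1$,
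\begin{equation}\label{eq:transfer}
\limsup_n\E\phi_n(S_n)\le\eps_M+\frac1{\det(I-J)}\limsup_n\sup_{U_n}Q_n^{\tau,p}(\phi_n),
\end{equation}
where $\eps_M\to0$ as $M\to\infty$. Write $x^+$ for the coordinate of $S\triangle A(x)$.

\begin{lemma}\label{lem:meso}
There are $\eta,C>0$ such that the event
\begin{equation}\label{eq:meso}
|x^+-Jx|\le C\big(|x|^{3/4}+|x|^2/n\big)\quad\text{for all }R\le|x|\le\eta n
\end{equation}
has probability tending to one, as $n\to\infty$ and then $R\to\infty$. This holds under $Q_n^{\tau,p}$, uniformly on $U_n$, and also for the sample as seen from $S_n$.
\end{lemma}
\noindent\textbf{Proof:}
Let $R\le r\le2\eta n$, and consider $\sum_i\sigma_i(x,s)(a_i,1)$ for $|x|,|s|\le r$. Its terms are bounded and vanish outside a shell of width $O(r/n)$. For independent points, polar coordinates show that its mean is $(Jx,\lambda s)+O(r^2/n+r/\sqrt n)$. By Lemma~\ref{lem:palm}(ii), we may apply Bernstein's inequality to the two halves of $S$ and to the outside points separately. A deviation of $r^{3/4}$ thus has probability $O(e^{-c\sqrt r})$.

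Take a net of mesh one in $(x,s)$, which has $O(r^{d+1})$ points. Moving to the nearest net point only affects observations with $|t_i-\ip x{a_i}-s|\le C$. Their number is at most $r^{3/4}$, with the same bound on the exceptional probability. These bounds are summable over the net and over dyadic $r\ge R$.

For small $\eta$ and large $R$ it follows that $\sum_i\sigma_i(x,\pm|x|)$ has sign $\pm$. The threshold therefore lies in $[-|x|,|x|]$, and $y(A(x))$ satisfies the bound claimed for $x^+$. Now use \eqref{eq:moments} and $\ell(A(x))\le\ip x{y(A(x))}$. The statement for $S_n$ follows from \eqref{eq:transfer}.
\hfill$\blacksquare$

\bigskip

We take $\eta$ so small and $R$ so large that \eqref{eq:meso} implies $|x^+|\le\frac12(1+j_2)|x|$.

\bigskip

\noindent\textbf{Proof of Theorem~\ref{th:limit}:}
If $\Pi_n(S)\to\Pi$ and $\mathcal O$ fails, then by \eqref{eq:moments}, $S$ does not minimize the determinant for large $n$. So for continuous $0\le\phi\le1$, inequality \eqref{eq:transfer} gives
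\begin{equation}\label{eq:upper}
\limsup_n\E\phi(\Pi_n(S_n))\le\E[\phi(\Pi)\one_{\mathcal O}]/\det(I-J).
\end{equation}
Conversely, at most one stable subsample with parameters in $U_n$ has a strictly smaller determinant than all other such subsamples. Under $Q_n^{\tau,p}$, a competitor has a coordinate with $x=x^+$ and $|x|=O(\sqrt n)$. On the event \eqref{eq:meso} this forces $|x|<R$. On $\mathcal O$, all competitors with $|x|<R$ have a larger determinant than $S$ for large $n$. Apply Fatou's lemma to \eqref{eq:palm}, and let $R\to\infty$ and then $M\to\infty$. This gives $\PP(\mathcal O)\le\det(I-J)$. The theorem follows by applying \eqref{eq:upper} to $\phi$ and $1-\phi$.
\hfill$\blacksquare$

\begin{lemma}\label{lem:sym}
Let $E=\{F<0\}$, where $F$ is a convex polynomial of degree at most two and $P(E)=\gamma$. Let $m$ and $C$ be the mean and covariance matrix of $P(\cdot\mid E)$. Then $E=B_0$ up to a null set in each of the following cases:
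\begin{itemize}
\item[(i)] $E$ is an ellipsoid with center $m$ and shape $C$;
\item[(ii)] $m=0$ and $C$ is a multiple of $I$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
(i) If $m\ne0$, pairing $z$ with $-z$ shows that $\int_{E-m}m'z\,g(|m+z|^2)\,dz<0$, a contradiction. So $m=0$, and we may take $C=\mathrm{diag}(c_i)$. If $c_1>c_2$, interchanging $z_1$ and $z_2$ shows that $(z_1^2-z_2^2)g(\sum c_iz_i^2)$ has a negative integral over the ball $C^{-1/2}E$. This is again a contradiction.

(ii) After a rotation, $F(x)=\sum_i(c_ix_i^2-b_ix_i)-c_0$. If $b_1>0$, the reflection of $E\cap\{x_1<0\}$ in $\{x_1=0\}$ is contained in $E\cap\{x_1>0\}$ and has smaller probability. This would give $m_1>0$. So all $b_i$ vanish. If $c_1>c_2$, interchanging $x_1$ and $x_2$ shows in the same way that $C_{11}<C_{22}$.
\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop:close}:}
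Let $\mathcal C$ be the concentration step with $P$ in place of the empirical measure. It is continuous. Its iterates stay in a compact set of starts, being moments of $P$ over sets of probability $\gamma$. The argument of \cite{RVD} applies to $P$ as well, so their determinants decrease, and the image of each limit point is a fixed point. By Lemma~\ref{lem:sym}(i), this fixed point is $(0,I)$. It is attracting, since the derivative there is $J$. Hence the iterates converge to $(0,I)$ from every start.

By the uniform law of large numbers, the empirical step converges to $\mathcal C$ uniformly on compact sets. So with probability close to one, the run reaches $|x|\le\eta n$ in a bounded number of steps. By Lemma~\ref{lem:meso} it then reaches $|x|<R$. After that it follows one of finitely many orbits of the limit, which involve only finitely many points. Both statements follow.
\hfill$\blacksquare$

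\bigskip

\noindent\textbf{Proof of Theorem~\ref{th:fixed}:}
We first show that, for each $R$ and uniformly over all subsamples $S_n\triangle A$ that are produced by a concentration step and have a coordinate $|x|\le R$,
\begin{equation}\label{eq:back}
y(A)=x+o_\PP(1).
\end{equation}
Such a subsample is cut out by a convex quadratic polynomial. Normalize its coefficients and pass to a subsequence along which they converge. By the uniform law of large numbers, the limit satisfies Lemma~\ref{lem:sym}(ii). Hence $\kappa\to0$ in \eqref{eq:moments}, which gives \eqref{eq:back}.

\emph{Construction of a configuration.} The points $a(\omega)$, for $\omega\in\partial B_0$, span $V$ affinely. Choose $\omega_0,\dots,\omega_d$ such that the $e_i=a(\omega_i)-a(\omega_0)$ form a basis. Let $v_1,\dots,v_{6d}$ run three times through the $2d$ vectors $\pm e_i$. Choose successively integers $w_j$ and numbers $\zeta_j$ with
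\[
0.6\,w_j|v_j|^2<\zeta_j<0.9\,w_j|v_j|^2,
\]
such that $\zeta_j\ne\ip y{v_j}$ for all $y$ in the lattice generated by the $e_i$. Write $y_{\mathcal J}=\sum_{i\in\mathcal J}w_iv_i$. If $w_j$ is large enough, then every set $\mathcal J$ with largest element $j$ satisfies
\begin{equation}\label{eq:design}
\ip{y_{\mathcal J}}{v_j}>\zeta_j,\qquad\sum_{i\in\mathcal J}w_i\zeta_i>\tfrac12|y_{\mathcal J}|^2 .
\end{equation}
Let $Z=\{x:\ip x{v_j}<\zeta_j\text{ for all }j\}$. The first round confines $Z$ to a ball $|x|\le R_1$. Take the weights of the second round so large that $\max_jw_j\ip e{v_j}>R_1+3$ for all unit vectors $e$, and take $R_2>R_1+\max_j(w_j\zeta_j+1)$, both maxima being over that round. Obtain $R_3$ from $R_2$ in the same way with the third round.

Fix $N>\sum_jw_j$. Let $\mathcal D$ be the event that the points with $|t_i|\le L$ are exactly the following.
\begin{itemize}
\item For each $v_j=\pm e_i$ there is a \emph{bundle} of $w_j$ points within distance $\delta$ of $(\omega_i,\pm\zeta_j)$.
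\item There are $2N$ \emph{anchors}, with marks within distance $\delta$ of $\omega_0$. Half of them have levels in $(-2\delta,-\delta)$, the others in $[0,\delta)$.
\end{itemize}
We take $L$ large and $\delta$ small. Clearly $\PP(\mathcal D)>0$.

\emph{The configuration is compatible with $\mathcal O$.} Consider an exchange among the listed points that takes $n_j$ points from bundle $j$. Then $H=\sum n_j\zeta_j-\frac12|\sum n_jv_j|^2+O(\delta)$. The main term is concave on $\prod_j[0,w_j]$ and vanishes at the origin. By \eqref{eq:design} it is positive at all other vertices, hence at all other points. A nonempty exchange of anchors only has $H\ge\delta-O(\delta^2)>0$.

The listed points contribute $O(|y|)$ to $U(y)$. So by \eqref{eq:coercive} there is an $R_4$, not depending on $L$ or $\delta$, such that with conditional probability at least $1/2$ we have $H(A)>0$ whenever $|y(A)|>R_4$. Every remaining exchange contains an unlisted point and has $H\ge L-R_4^2/2>0$. Therefore $\pi_k=\PP(\mathcal D\mid\mathcal O)>0$. By Theorem~\ref{th:limit}, $\Pi_n(S_n)$ satisfies $\mathcal D$ with probability at least $\pi_k-o(1)$.

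\emph{Runs on $\mathcal D$.} Compare $A(x)$ in \eqref{eq:max} with the exchange of one whole bundle against anchors. This gives
\begin{equation}\label{eq:repel}
|y(A(x))|>R_i+1\quad\text{if }|x|>R_{i+1},\qquad i=1,2 .
\end{equation}
If $|x|\le R_3$, the threshold is $-\ip x{a(\omega_0)}+O(\delta)$, because the anchors on each side outnumber the bundles. Then $A(x)$ contains listed points only, so $y(A(x))$ is within $O(\delta)$ of one of finitely many lattice points. If in addition $x$ is close to one of these lattice points, then each $\ip x{v_j}-\zeta_j$ is bounded away from zero, and no bundle is split. In that case
\begin{equation}\label{eq:whole}
y(A(x))=y_{\mathcal J}+O(\delta),\qquad\mathcal J=\{j:\ip x{v_j}>\zeta_j\}.
\end{equation}
Let $x_0,x_1,\dots$ be the coordinates along a run, and suppose that $x_{l+1}\in Z$. By \eqref{eq:back} and \eqref{eq:repel}, $|x_l|\le R_2$. If $l\ge1$, the same argument gives $|x_{l-1}|\le R_3$, so that \eqref{eq:whole} applies to $x_l$. A nonempty $\mathcal J$ would give $x_{l+1}\notin Z$ by \eqref{eq:design}. Hence $x_l\in Z$. Since $0\in Z$, backward induction shows that a run ending in $S_n$ has $|x_0|\le R_2$. This proves (i).

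For (ii), by \eqref{eq:transfer} it suffices to show that under $Q_n^{\tau,p}$ a given elemental start has $|x|\le R$ with probability $O(n^{-k-2})$. Call its points $z_0,\dots,z_k$, with $z_0$ the point at level $0$ if that is among them. By Lemma~\ref{lem:palm}(ii) we may treat them as independent. Any $k+1$ points with mean zero and scalar covariance matrix form a regular simplex. Thus $|x|\le R$ forces $z_1$ to lie within $O((1+|z_0|)/n)$ of the $(k-2)$-sphere
\[
\{z:|z|=|z_0|,\ z'z_0=-|z_0|^2/k\}.
\]
This has probability $O(n^{-2})$, uniformly in $z_0$, since $f(z)\le C(1+|z|)^{-k}$. Given the other points, $z_k$ must lie in a ball of radius $O(1/n)$, which contributes a factor $O(n^{-k})$.

For (iii), a start has $|x|\le r$ with conditional probability of exact order $(r/n)^d$. If $M_n=O(n^d)$ along a subsequence, then with conditional probability bounded away from zero all starts miss the ball in (i). If $M_n/n^d\to\infty$, then for each $r>0$ some start has $|x|\le r$, with probability tending to one. By \eqref{eq:window} and Theorem~\ref{th:limit}, all such starts have $A(x)=\emptyset$, with a limiting probability that tends to one as $r\downarrow0$.
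\hfill$\blacksquare$

\subsection{Proofs for Section~\ref{sec:normal}}
Let $\gamma_i$ be the $\chi^2_{k+i}$ distribution function at the $\gamma$-quantile $\chi^2_{k,\gamma}$. For the normal density,
\[
\rho^2=\chi^2_{k,\gamma}\,\gamma/\gamma_2,\qquad j_1=1-\gamma_2/\gamma,\qquad j_2=1-\gamma_4/\gamma_2.
\]
So as $k\to\infty$, we have $\rho^2\sim k$, and $\lambda$, $j_1$, $j_2$ are of exact order $k^{-1/2}$. Put
\[
K=k^{3/2},\qquad D=|a(\omega)|^2=\rho^2+\tfrac12\rho^4(1-1/k)\sim\tfrac12k^2 .
\]
Since $\Tr J=\lambda D$, Theorem~\ref{th:limit} gives
\begin{equation}\label{eq:PO}
\PP(\mathcal O)=\exp(-\lambda D+O(k)).
\end{equation}

We now study the unconditioned process $\Pi$ for large $k$. Constants depend on $\gamma$ only, and $X\lesssim Y$ means $X\le Y\log^Ck$. An event is \emph{negligible} if its probability is at most $\exp(-K\sqrt[3]{\log k})$. By \eqref{eq:PO}, we may discard polynomially many negligible events even after conditioning on $\mathcal O$, and we do so without further mention.

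The \emph{window} is the set of levels $|t|\le k^7$; it contains at most $k^8$ points. Except in Lemma~\ref{lem:lln}, all counts refer to the window. The extra point at level $0$ changes counts by one and sums by at most $k$, which is absorbed in all estimates.

Write $\|x\|$ for the operator norm of the matrix part of $x\in V$. A standard normal vector is $\omega$ times an independent radius. Jensen's inequality and the moment generating function of a Gaussian quadratic form therefore give $\E e^{\ip xa}\le e^{C|x|^2}$ for $\|x\|\le c$. Consequently, for fixed signs,
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\sum_{i=1}^m\pm\ip x{a_i}\Big|>C\big(|x|\sqrt{mu}+\|x\|u\big)\Big)\le2e^{-u}.
\end{equation}
Together with \eqref{eq:j}, this shows that the $L^1$, $L^2$ and $L^4$ norms of $\ip xa$ are all of exact order $|x|$.

A \emph{sign vector} $\sigma$ assigns a value in $\{-1,0,1\}$ to each point in the window. Let $|\sigma|$ be the size of its support, and put
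\[
y(\sigma)=\sum_i\sigma_ia_i,\qquad[\sigma,\sigma']=\sum_{i\ne j}\sigma_i\sigma'_j\ip{a_i}{a_j}.
\]
The first lemma uses a decoupling argument in the style of \cite{ALPT}.

\begin{lemma}\label{lem:sparse}
For each $m\ge1$, given the levels, with probability at least $1-k^{-m}$ all sign vectors with $|\sigma|\le m$ and $|\sigma'|\le m'\le m$ satisfy
\[
|y(\sigma)|\lesssim k\sqrt m+m,\qquad
|[\sigma,\sigma']|\lesssim(k\sqrt m+m)\sqrt{mm'}+(k+m)m .
\]
\end{lemma}
\noindent\textbf{Proof:}
There are $k^{O(m)}$ such pairs. Using \eqref{eq:bern} and a net of $9^k$ unit vectors in $\R^k$, we get $\|y(\sigma)\|\lesssim k+m$. Let $Y=\max_{|\sigma|\le m}|y(\sigma)|$. For disjoint supports, condition on $y(\sigma)$ and apply \eqref{eq:bern} with $u=Cm\log k$. This gives
\[
|[\sigma,\sigma']|\lesssim Y\sqrt{mm'}+(k+m)m .
\]
In general, $[\sigma,\sigma']$ is four times the average of $[\sigma\one_B,\sigma'\one_{B^c}]$ over all sets $B$ of points, so the same bound holds. Finally, $|y(\sigma)|^2=D|\sigma|+[\sigma,\sigma]$ gives $Y\lesssim k\sqrt m+m$.
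\hfill$\blacksquare$

\bigskip

We may assume these bounds for all $m\ge K$. They have two consequences:
\begin{align}
\#\{i:|\ip{y(\sigma)}{a_i}-D\sigma_i|>z\}&\lesssim m^2/z,
&&\text{if }|\sigma|\le m,\ K\le m\lesssim k^{1.9},\ k^2\lesssim z,\label{eq:N1}\\
\#\{i:|\ip x{a_i}|>z\}&\lesssim K(\mu+\mu^2),
&&\text{if }z\ge k^{0.01}|x|,\ \mu=k^{1/4}|x|/z.\label{eq:N2}
\end{align}
To see this, let $\sigma'$ record the signs at $m'$ of the points counted. In the first case $m'z\lesssim km\sqrt{m'}+m^2$ for $m'\le m$, which also excludes $m'=m$. In the second case $m'z\lesssim|x|(k\sqrt{m'+K}+m')$.

\begin{lemma}\label{lem:lower}
There is a set $\mathcal B$ of at most $k^{1.4}$ points such that all sign vectors with $\sum_i\sigma_i=0$ and $|\sigma|\le k^{1.8}$ satisfy
\[
|y(\sigma)|^2\ge(1-k^{-0.01})\,D\,\#\{i\notin\mathcal B:\sigma_i\ne0\}.
\]
\end{lemma}
\noindent\textbf{Proof:}
Join $i\ne j$ by an edge if $|\ip{a_i}{a_j}|>k^{1.2}$, and let $\mathcal B$ be the set of points that are not isolated. By \eqref{eq:bern}, an edge has probability at most $2e^{-ck^{0.2}}$. By rotational symmetry, the edges of a forest occur independently. If $|\mathcal B|>k^{1.4}$, there is a forest with at least $k^{1.4}/2$ edges, which is a negligible event.

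Suppose that $|\sigma|\le k^{3/4}$, and let $\sigma'$ be the restriction of $\sigma$ to $\mathcal B^c$. Then $\ip{y(\sigma)}{y(\sigma')}\ge(D-k^{1.95})|\sigma'|$ and $|y(\sigma')|^2\le(D+k^{1.95})|\sigma'|$. The Cauchy--Schwarz inequality gives the claim.

For $m=|\sigma|>k^{3/4}$ we use concentration of spectral statistics, as in \cite{GZ}. The matrix $Y=\sum_i\sigma_i\omega_i\omega_i'$ satisfies $|y(\sigma)|^2\ge\frac12\Tr Y^2$ and $\E\Tr Y^2=m\rho^4(1-1/k)$. By \eqref{eq:bern}, its norm exceeds $L=C(k+\sqrt{km})$ with probability at most $e^{-k}$. Let $\Phi$ be the sum of $\min(e^2,L^2)$ over the eigenvalues $e$ of $Y$. Then $\Phi\le\Tr Y^2$ and $\E\Phi=2mD(1-O(1/k))$.

On the product of $m$ spheres of radius $\rho\sim\sqrt k$, a $1$-Lipschitz function deviates from its mean by $u$ with probability at most $2e^{-cu^2}$ (see \cite{Ledoux}). The function $\Phi$ has Lipschitz constant $4L\rho\sqrt m$. So a deviation of $k^{-0.02}mD$ has probability at most $2\exp(-ck^{1.96}m/(k+m))$. This remains negligible after summing over the $k^{O(m)}$ sign vectors.
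\hfill$\blacksquare$

\begin{lemma}\label{lem:lln}
For all $x\in V$, with $r=|x|+k^{5/2}\log^3k$, the threshold of $x$ satisfies $|s|\le r$, and
\[
|y(A(x))-Jx|\le Ck\sqrt{\lambda r}\,\log r .
\]
\end{lemma}
\noindent\textbf{Proof:}
Fix a dyadic $r\ge k^{5/2}$, a pair with $|x|,|s|\le r$, and a unit vector $e\in V\times\R$. Put $\psi=\ip e{(a,1)}$. The sum $\sum_i\sigma_i(x,s)\psi_i$ is compound Poisson with mean $\ip e{(Jx,\lambda s)}$. Its jump measure has $j$-th absolute moment $\lambda\E[|\ip xa+s|\,|\psi|^j]\le\lambda rC^jj!$. By Bernstein's inequality, it deviates from its mean by at most $C(\sqrt{\lambda ru}+u)$, except with probability $2e^{-u}$. Similarly, the sum of $|\psi_i|$ over the points with $|t_i-\ip x{a_i}-s|\le2$ is at most $Cu$.

Take $u=Ck^2\log r$, a net of mesh $1/k$ for $(x,s)$, and a net of mesh $1/2$ for $e$. Then, for all $r$ and all $|x|,|s|\le r$,
\[
\Big|\sum_i\sigma_i(x,s)(a_i,1)-(Jx,\lambda s)\Big|\le Ck\sqrt{\lambda r}\,\log r .
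\]
For $r\ge k^{5/2}\log^3k$ the right hand side is less than $\lambda r$, so the threshold lies in $[-r,r]$.
\hfill$\blacksquare$

\begin{lemma}\label{lem:fresh}
Fix $w\le k^7$ and an integer $\tilde s$, and let $\tilde x\in V$ be a function of the points with $|t_i|>w$. Then among the points with $|t_i|\le w$,
\begin{itemize}
\item[(i)] at most $K/\log^2k$ have $|\ip{\tilde x}{a_i}|>|\tilde x|\log^4k$;
\item[(ii)] for all $x,s$ with $|x-\tilde x|\le e$ and $|s-\tilde s|\le1$, the number with $\sigma_i(x,s)\ne\sigma_i(\tilde x,\tilde s)$ is
\[
\lesssim\Delta(e)=K+k^{1/3}e^{2/3}+k^{-1/2}e .
\]
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
Condition on $\tilde x$. By \eqref{eq:bern}, (i) fails with probability at most $(2k^8e^{-c\log^4k})^{K/\log^2k}$.

For (ii), put $u_i=t_i-\ip{\tilde x}{a_i}-\tilde s$. The number of points with $|u_i|\le z$ is Poisson with mean at most $2\lambda z$, hence is $\lesssim\lambda z$ for all $z\ge k^2$. So any $m$ points satisfy
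\begin{equation}\label{eq:spread}
m\lesssim K\qquad\text{or}\qquad m^2\sqrt k\lesssim\sum(|u_i|-1).
\end{equation}
The points counted in (ii) have $|u_i|-1\le|\ip{x-\tilde x}{a_i}|$. In the second case, Lemma~\ref{lem:sparse} gives $m^2\sqrt k\lesssim e(k\sqrt m+m)$.
\hfill$\blacksquare$

\bigskip

We also use \eqref{eq:spread} with $u_i=t_i$. The next proposition is the core of the proof.

\begin{prop}\label{prop:trap}
Let $\xi\in V$ be a fixed unit vector with vector part zero, and let $k$ be large. Given $\mathcal O$, the following has probability at least $1-e^{-cK}$. Every orbit that contains an exchange $A$ with $|y(A)-\alpha_0\xi|\le\alpha_0/k$, for some $\alpha_0\ge k^4$, ends in an exchange of at least $cK$ points.
\end{prop}
\noindent\textbf{Proof:}
Write $Z_i=\ip\xi{a_i}$.

\emph{Step 1: optimality forces a gap.} Exchange the $\lceil k^{1.45}\rceil$ points nearest to level $0$ on each side. On $\mathcal O$, Lemma~\ref{lem:lower} shows that their levels span an interval of length at least $(1-2k^{-0.01})D$. Put $\theta=\lfloor\frac12D(1-1/\log k)\rfloor$. Then for some integer $|b|\le\theta$, the interval $G_b=[b-\theta,b+\theta]$ contains at most $2\lceil k^{1.45}\rceil$ points. For fixed $b$, this event has unconditional probability
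\begin{equation}\label{eq:gap}
\exp(-\lambda D+o(K)).
\end{equation}

\emph{Step 2: the approach.} Consider the successive values of $y$ along the orbit, and put $\alpha_l=j_2^l\alpha_0$. Since $J\xi=j_2\xi$ and $J$ has norm $j_2$, Lemma~\ref{lem:lln} applies inductively as long as $\alpha_l>k^{2.21}$. It shows that step $l$ increases the relative distance to $\alpha_l\xi$ by at most $Ck\alpha_l^{-1/2}\log\alpha_l$. The sum of these terms is dominated by the last one. Since $1/j_2=O(\sqrt k)$, there are consecutive values $x_1,x_2,x_3,x_4$ and an integer $\alpha=k^p$, with $2.21\le p\le2.72$, such that
\begin{equation}\label{eq:first}
|x_1-\alpha\xi/j_2|\lesssim k^{5/4+p/2},\qquad|x_2-\alpha\xi|\lesssim k^{1+p/2}\le\alpha k^{-0.105}.
\end{equation}
Put $q=\max(2,p-\frac12)$, so that $2\le q\le2.22$ and $q\le p-0.21$. One more application of Lemma~\ref{lem:lln} gives $|x_3-Jx_2|\lesssim k^{1+q/2}$, and hence
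\begin{equation}\label{eq:x3}
k^q\lesssim D+|x_3|\lesssim k^q .
\end{equation}
From now on write $A_l=A(x_l)$, with threshold $s_l$ and sign vector $\sigma^l$, so that $x_{l+1}=y(\sigma^l)$. These exchanges lie in the window. Let $\tilde s_l$ be an integer within distance one of $s_l$. There are polynomially many possible values of $(b,\alpha,\tilde s_1,\tilde s_2)$. In each probability estimate below we treat them as fixed, and then take a union bound.

\emph{Step 3: $x_2$ is almost independent of the points it moves.} Let $w_*=k^{p+0.05}$ and
\[
\tilde x_2=\sum_{|t_i|>w_*}\sigma_i(\alpha\xi/j_2,\tilde s_1)\,a_i .
\]
By \eqref{eq:first} and Lemma~\ref{lem:fresh}(ii), $x_2-\tilde x_2=y(\sigma)$ for a sign vector with
\[
|\sigma|\lesssim\Delta(k^{5/4+p/2})+\lambda w_*\lesssim k^{7/6+p/3}+k^{p-0.45}.
\]
By Lemma~\ref{lem:sparse}, $|x_2-\tilde x_2|\lesssim k^{19/12+p/6}+k^{0.775+p/2}+k^{7/6+p/3}+k^{p-0.45}$. On our range of $p$ this gives
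\begin{equation}\label{eq:second}
|x_2-\tilde x_2|\lesssim\min(k^{p-0.255},k^{q+0.05}).
\end{equation}
Define $\tilde\sigma_i=\sigma_i(\tilde x_2,\tilde s_2)\one\{|t_i|\le w_*\}$ and $m_2=k^{(2q+1.1)/3}$. Note that $k^{1.7}\le m_2\le C\lambda\alpha k^{-0.01}$. By \eqref{eq:second} and Lemma~\ref{lem:fresh}(ii), $\sigma^2$ and $\tilde\sigma$ differ at $\lesssim m_2$ points with $|t_i|\le w_*$. Moreover, only $\lesssim k^{1.69}$ points have $|\ip{x_2}{a_i}|>w_*/2$. This follows from Lemma~\ref{lem:fresh}(i) applied to $\alpha\xi$, and from \eqref{eq:N2} applied to $x_2-\alpha\xi$, with $\mu\lesssim k^{0.095}$.

We claim that $|s_2|\le\alpha k^{-0.005}$. Suppose that $s_2>\alpha k^{-0.005}$. Given $\tilde x_2$, the sum $\sum_i\tilde\sigma_i$ is a difference of Poisson variables. Its mean is $\lambda$ times the expectation of $\ip{\tilde x_2}a+\tilde s_2$ truncated at $\pm w_*$. As $|\tilde x_2|\le2\alpha$, this is at least $\frac12\lambda\alpha k^{-0.005}$. The deviation from the mean is $\lesssim\sqrt{K\lambda w_*}\lesssim\lambda\alpha k^{-0.08}$. A point with $t_i<-w_*$ can belong to $A_2$ only if $\ip{x_2}{a_i}<-w_*$. Altogether $\sum_i\sigma_i^2>0$, which is impossible. Negative $s_2$ is treated in the same way.

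The claim implies that every point of $A_2$ with $|t_i|>w_*$ has $|\ip{x_2}{a_i}|>w_*/2$. Therefore
\begin{equation}\label{eq:sig2}
|\sigma^2-\tilde\sigma|\lesssim m_2 .
\end{equation}

\emph{Step 4: the action of $x_3$.} For $w\le k^{2.4}$, put $\tilde x_3^w=\sum_{|t_i|>w}\tilde\sigma_ia_i$. This is a function of the points with $|t_i|>w$; it is zero if $w\ge w_*$. By \eqref{eq:sig2},
\begin{equation}\label{eq:split}
x_3=\tilde x_3^w+y(\sigma),\qquad|\sigma|\lesssim m_2+\lambda w\lesssim k^{1.9},\qquad\sigma_i=\sigma_i^2\ \text{ for }|t_i|\le w .
\end{equation}
In particular $|x_3-\tilde x_3^w|\lesssim k^{1.95}$. By \eqref{eq:x3} we can fix $w_0=k^q\log^Ck$ such that $D+|\tilde x_3^w|\le w_0/(20\log^4k)$ for all these $w$. We call the points with $|t_i|\le w_0$ the \emph{core}. Put $\tilde x_3=\tilde x_3^{w_0}$ and $v=D+|\tilde x_3|$. Then $k^q\lesssim v\lesssim k^q$ and $\lambda v\ge cK$.

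First consider the points outside the core. Let $w=2^jw_0\le k^{2.4}$ with $j\ge1$. Apply \eqref{eq:N1} with $z=w/20$ and Lemma~\ref{lem:fresh}(i) to the two terms in \eqref{eq:split}. Among the points with $w/2<|t_i|\le w$, at most $K/\log^2k+k^{q-0.59}$ then have $|\ip{x_3}{a_i}|>|t_i|/2$, since $(m_2+\lambda w)^2/w\lesssim k^{q-0.6}$. For the points with $|t_i|>k^{2.4}/2$, \eqref{eq:N2} bounds this number by $\lesssim k^{q-0.65}+k^{2q-2.8}$. Summing over $j$ gives
\begin{equation}\label{eq:deep}
\#\{i:|t_i|>w_0,\ |\ip{x_3}{a_i}|>|t_i|/2\}=o(\lambda v).
\end{equation}

In the core, apply \eqref{eq:N1} with $z=v/\log k$. As $(m_2+\lambda w_0)^2/z\lesssim k^{1.48}$, all but $o(K)$ core points satisfy
\begin{equation}\label{eq:field}
\ip{x_3}{a_i}=\ip{\tilde x_3}{a_i}+D\sigma_i^2+o(v).
\end{equation}
Let $\delta=k^{-0.002}$. All but $o(K)$ core points have $|\ip{x_2-\alpha\xi}{a_i}|\le\delta\alpha/2$. To see this, apply Lemma~\ref{lem:fresh}(i) to $\tilde x_2-\alpha\xi$, and apply \eqref{eq:N2} to $x_2-\tilde x_2$, with $\mu\lesssim k^{-0.003}$ by \eqref{eq:second}. Since $|s_2|+w_0=o(\delta\alpha)$, those with $|Z_i|>\delta$ have
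\begin{equation}\label{eq:memory}
\sigma_i^2=\one\{Z_i>0\}-\one\{t_i<0\}.
\end{equation}

Few core points have $|Z_i|\le\delta$. A Gaussian quadratic polynomial with second moment one lies in $[-\delta,\delta]$ with probability at most $C\sqrt\delta$ \cite{CW}. Writing $\omega$ as a normalized Gaussian vector, we get $\PP(|Z_i|\le\delta)\le C\sqrt\delta$. By the Poisson tail bound, at most $\lambda w_0\delta^{1/3}+K/\sqrt{\log k}=o(\lambda v)$ core points have $|Z_i|\le\delta$.

Now close the gap: put $t_i'=t_i-b-\theta$ above $G_b$, and $t_i'=t_i-b+\theta$ below it. Define the centered variables
\[
Y_i=\ip{\tilde x_3}{a_i}+\theta(\operatorname{sign}Z_i-\E\operatorname{sign}Z_i),
\]
and let $s'=s_3-b+\theta\,\E\operatorname{sign}Z_i$. Insert \eqref{eq:field} and \eqref{eq:memory} in \eqref{eq:sigma}, and use $D=2\theta+o(v)$. In each of the four cases for the signs of $t_i$ and $Z_i$, we find
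\begin{equation}\label{eq:rule}
\sigma_i^3=\one\{t_i'<Y_i+s'+o(v)\}-\one\{t_i'<0\}.
\end{equation}
This holds for all but $o(K)$ of the core points with $|Z_i|>\delta$.

\emph{Step 5: points on both edges of the gap are exchanged.} By \eqref{eq:max}, $\ip{x_2}{x_3}\ge0$. With \eqref{eq:first} and \eqref{eq:split}, this gives
\begin{equation}\label{eq:cond}
\ip\xi{\tilde x_3}\ge-k^{-0.01}v,\qquad\text{and we also have }v\le w_0/\log^4k .
\end{equation}
Condition on the points outside the core, and suppose that \eqref{eq:cond} holds. Then
\[
\E YZ=\frac{j_2}\lambda\ip\xi{\tilde x_3}+\theta\E|Z|\ge cD-o(v),\qquad(\E Y^2)^{1/2}\ge c|\tilde x_3|-D .
\]
Use the second bound if $|\tilde x_3|/D$ exceeds a large constant, and the first otherwise. This gives $\E Y^2\ge cv^2$. As $\E Y=0$ and $\E Y^4\le Cv^4$, there is a constant $0<\eps<0.1$ such that $\PP(Y>4\eps v)$ and $\PP(Y<-4\eps v)$ are both at least $4\eps$.

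Consider the following statements about the core points outside $G_b$, for both choices of the sign:
\begin{gather}
\pm\sum_i\big(\one\{t_i'<Y_i\pm\eps v\}-\one\{t_i'<0\}\big)\ge\tfrac12\eps\lambda v,\label{eq:M1}\\
\#\{i:0<\pm t_i'<\eps D,\ \pm Y_i>4\eps v,\ |Z_i|>\delta\}\ge2\eps^2\lambda D.\label{eq:M2}
\end{gather}
The left side of \eqref{eq:M1} has mean $(1+o(1))\eps\lambda v$, and is a difference of Poisson variables with means $O(\lambda v)$. The left side of \eqref{eq:M2} is Poisson with mean at least $3\eps^2\lambda D$. So the event that \eqref{eq:cond} holds and one of these statements fails has probability at most $e^{-cK}$. This event need not be negligible, but it is independent of the points in $G_b$. By \eqref{eq:gap} and \eqref{eq:PO}, the probability given $\mathcal O$ that it occurs together with the gap, for some value of the parameters, is at most $e^{-cK+o(K)}$. We may therefore assume \eqref{eq:M1} and \eqref{eq:M2}.

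Suppose that $s'>2\eps v$. By \eqref{eq:rule} and \eqref{eq:M1}, the core contributes at least $(\frac12\eps-o(1))\lambda v$ to $\sum_i\sigma_i^3$. Since $s_3\ge-D$, the other points contribute at least $-o(\lambda v)$, by \eqref{eq:deep}. This contradicts $\sum_i\sigma_i^3=0$. By the same argument for the other sign, $|s'|\le2\eps v$.

It now follows from \eqref{eq:deep} that $|A_3|\lesssim\lambda w_0$, so $|A_3|\le k^{1.73}$. Put $m_0=\lceil\eps^2\lambda D\rceil$. By \eqref{eq:rule} and \eqref{eq:M2}, $A_3$ contains $m_0$ points within distance $\eps D$ of each edge of the gap. They form an exchange $A'\subset A_3$ with
\[
|A'|=2m_0,\qquad\ell(A')\le(1+2\eps)Dm_0 .
\]

\emph{Step 6: the orbit is trapped.} Suppose that $|A_l|\le k^{1.73}$, and let $m=|A_{l+1}|$. We combine $\ell(A_{l+1})\le\ip{y(A_l)}{y(A_{l+1})}$ with \eqref{eq:spread}. The first bound of Lemma~\ref{lem:sparse} gives $m\lesssim\Delta(k^{1.865})$, so $m\le k^{1.73}$. The second bound then gives $m\lesssim K$ or
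\[
m^2\sqrt k\lesssim Dm+k^{2.73}\sqrt m+k^{3.46},
\]
which also implies $m\lesssim K$. By induction, $|A_l|\lesssim K$ for all $l\ge4$.

By Lemma~\ref{lem:sparse}, the off-diagonal terms in $\ip{x_4}{y(A')}$, $\ip{x_4}{y(A_4)}$ and $|y(A_4)|^2$ are all $\lesssim k^{3.48}$, which is $o(DK)$. Comparing $A_4$ with $A'$ in \eqref{eq:max} gives
\[
D|A_4|-\ell(A_4)\ge2Dm_0-\ell(A')-o(DK)\ge\tfrac34Dm_0 .
\]
Therefore $H(A_4)\le\frac12D(|A_4|-m_0)$. On $\mathcal O$ we have $H(A_l)\ge0$. Every point of $A_4\setminus A_l$ changes side at least once between steps $4$ and $l$. Summing \eqref{eq:energy} and applying Lemma~\ref{lem:lower} to each step, we obtain
\[
H(A_4)\ge\tfrac12(1-k^{-0.01})D\big(|A_4|-|A_l|-k^{1.4}\big).
\]
Hence $|A_l|\ge m_0-o(K)\ge cK$ for all $l\ge4$.
\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem~\ref{th:main}:}
For (i), fix a large $k$. Constants in this part may again depend on $k$, except for $c$. We show that the run arrives from a direction that is asymptotically independent of $\Pi_n(S_n)$.

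For the normal density, the population step $\mathcal C$ is real analytic on the connected space of starts. This follows by writing its integrals over a fixed ball and using the implicit function theorem for the radius. In the coordinate $\chi=(Wm,(I-W)/\sqrt2)$ we have $\mathcal C(\chi)=J\chi+O(|\chi|^2)$. As in Koenigs' linearization, the limit
\[
\Xi(\chi)=\lim_{l\to\infty}j_2^{-l}\mathcal C^l(\chi)
\]
exists uniformly on a complex neighborhood of $0$. Since $j_1<j_2$, its vector part is zero, and its derivative at $0$ is the projection on the matrix part. All starts are attracted to $0$, so $\Xi$ is analytic on the whole space of starts. It therefore vanishes only on a null set.

Evaluate $\Xi$ at the admissible start and put $\xi=\Xi/|\Xi|$. By the law of large numbers for $U$-statistics, the conditional law of $\xi$ given the sample converges to its unconditional law. Hence $\xi$ is asymptotically independent of $\Pi_n(S_n)$.

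Let $x_l$ be the coordinates of the run as seen from $S_n$. Given $\eps>0$, there is an $L$ such that, with limiting probability at least $1-\eps$,
\[
|x_L|\le\eps n,\qquad|j_2^{-L}x_L-h\Xi|\le\eps h|\Xi| .
\]
From then on \eqref{eq:meso} applies, and $|x_l|$ decreases geometrically until it drops below $R$. The relative errors $C(|x_l|^{-1/4}+|x_l|/n)$ add up to $O(R^{-1/4}+\eps)$. So for small $\eps$ and large $R$, the first $x_l$ with $|x_l|<R$ satisfies $|x_l-\alpha_0\xi|\le\alpha_0/(2k)$ for some $\alpha_0\ge k^4$, while $|x_{l-1}|=O(R)$. From this point the run follows an orbit of the limit, to which Proposition~\ref{prop:trap} applies. Letting $\eps\to0$ and $R\to\infty$ proves (i) for large $k$.

For each of the finitely many remaining $k$, an admissible start has a bounded coordinate with probability tending to zero. Theorem~\ref{th:fixed}(i) then gives $\limsup_n\PP(\widetilde S_n=S_n)\le1-\pi_k$. It suffices to decrease $c$ until $ck^{3/2}\le\pi_k$ for these $k$.

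For (ii), the run ends as an orbit of the limit does, by the proof of Proposition~\ref{prop:close}. By \eqref{eq:max}, the final exchange satisfies
\begin{equation}\label{eq:final}
\ell(A)\le|y(A)|^2 .
\end{equation}
Consider any exchange with this property. If $|y(A)|\ge k^3$, then \eqref{eq:max} at $x=2y(A)$ and Lemma~\ref{lem:lln} give $\ell(A)\ge(2-o(1))|y(A)|^2$, a contradiction. So $\ell(A)\le k^6$, and $A$ lies in the window. Now \eqref{eq:spread} and Lemma~\ref{lem:sparse} give $|A|\lesssim K$. We have discarded only negligible events, so this proves the second statement.

With probability at least $1/2$, the bounds of Lemma~\ref{lem:sparse} hold in addition for all $m\ge1$. Then every nonempty exchange that satisfies \eqref{eq:final} has $|y(A)|^2<\frac12L|A|$, where $L=k^2\log^Ck$. Lower all negative levels by $L$. This adds $\frac12L|A|$ to each $\ell(A)$, so that no nonempty exchange satisfies \eqref{eq:final} any more. The shifted process has the law of $\Pi$ conditioned on having no level in $(-L,0)$. Hence, with probability at least $\frac12e^{-\lambda L}$, only the empty exchange of $\Pi$ satisfies \eqref{eq:final}. This event is contained in $\mathcal O$, and on it every orbit ends in the empty exchange. The first statement follows from Theorem~\ref{th:limit}.
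\hfill$\blacksquare$

\end{document}
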